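# Nonlinear Function-Correcting Codes Can Be Asymptotically Better Than Linear Ones for Binary Linear Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function-correcting code (FCC) is a systematic code that protects the value of a prescribed function of the message. When the function is linear, one may expect linear codes to be optimal, at least to leading order. We show that this fails over the binary field. We construct a family of linear functions $f:\mathbb F_2^k\to\mathbb F_2^l$, with both $l$ and the number of errors proportional to $k$, for which every linear FCC has redundancy at least $l-O(1)$, while a nonlinear FCC has redundancy $(1-c)l$. Here $c>0$ is a very small absolute constant. For these functions, nonlinear codes therefore achieve a strictly higher asymptotic rate than all linear codes. The same functions show that linear encoders are asymptotically suboptimal for the binary function update problem. In the other direction, we prove that for every binary linear function, linear codes come within a factor $2+o(1)$ of the optimal redundancy as that redundancy grows.

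## I. Introduction

Function-correcting codes were introduced by Lenz, Bitar, Wachter-Zeh and Yaakobi [1]. A message $\mathbf u$ is sent together with a parity vector $p(\mathbf u)$, and the receiver has to recover $f(\mathbf u)$ after at most $t$ substitution errors. The basic problem is to find the smallest possible length $r_f(k,t)$ of the parity vector.

Premlal and Rajan [2] developed the theory for linear functions. They described the graph whose independent sets are the FCCs, derived Plotkin-type and spectral bounds, and studied coset-wise coding, in which the parity depends only on $f(\mathbf u)$. They left linear codes for function correction as a direction for further work. Linear FCCs were later characterised in [3]. Ho [4] determined their optimal redundancy for $t=1$, and showed that they are optimal among all FCCs when $f$ has rank one. This leaves a basic question: if the function is linear, can one restrict to linear codes without asymptotic loss?

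Nonlinear codes are known to help in several neighbouring problems. For the identity function, Preparata codes save a bounded number of bits over BCH codes [5]. Yekhanin [6] recently showed that over fields of size $q>2$, nonlinear codes of distance four have a smaller leading redundancy term than linear codes. This has no binary counterpart, since BCH codes are optimal to leading order at every fixed distance. If the encoding need not be systematic, a nonlinear encoder can place the messages with a given function value inside a Hamming ball. This gives gains for unequal error protection [7], [8] and for non-systematic FCCs [9], but a systematic encoder has no such freedom. Gaps are also known for index coding [10] and for the Shannon capacity of Cayley graphs [11]. To our knowledge, no loss in the leading term of the redundancy was known for linear FCCs of a binary linear function.

In this paper, we answer the question in the negative. Let $r_f^{\rm lin}(k,t)$ be the optimal redundancy of a linear FCC. We construct binary linear functions of rank $l$, with $k$ and $t$ proportional to $l$, such that
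$$r_f(k,t)\le(1-c)\,l\qquad\text{and}\qquad r_f^{\rm lin}(k,t)\ge l-O(1).$$

The function acts separately on $n$ blocks of the message. Within a block, two errors can produce almost every change of the function value, but certain changes need four errors. These changes include all nonzero vectors of a Hamming ball, and a nonlinear code can exploit them when $t$ is slightly below $2n$. They are sparse in every large subspace, which is the obstacle for linear codes.

The main difficulty is that a linear FCC need not be coset-wise, and this freedom can nearly halve the redundancy (Example 1). We overcome it with a linearity test. For our function, every short linear FCC is forced to be almost coset-wise on most blocks.

### A. Contributions and Organisation

The results of the paper are as follows.

- We build a linear function from the parity-check matrix of a binary Goppa code, and prove the three properties of its columns on which the separation rests (Section III: Proposition 1).
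- For direct sums of this function and a suitable $t$ proportional to $k$, we construct a nonlinear coset-wise FCC of redundancy $(1-c)l$ (Section IV: Theorem 3).
- For the same parameters, we prove that every linear FCC has redundancy greater than $l-2000$, even if its parity bits are received without error (Section V: Theorem 4).
- We deduce the separation of rates, and its consequences for the graph of [1], [2] and for the function update problem of [12], [13] (Section VI-A: Theorem 5, Corollaries 1 and 2).
- For every binary linear function, we show that linear coset-wise codes lose a factor of at most $2+o(1)$ as the optimal redundancy grows. For coset-wise codes this factor cannot be improved (Section VI-B: Theorem 6, Example 1).

### B. Notations

We write $[n]=\{1,\dots,n\}$. Hamming weight and distance are denoted by $w_H$ and $d_H$, and $\mathbf e_j$ is the unit vector with index $j$. Shannon entropy in bits is denoted by $H$, and the binary entropy function by $h$. Two distributions are $\xi$-close if their total variation distance is at most $\xi$. The density of a subset $A$ of a finite set $B$ is $|A|/|B|$. The formal derivative of a polynomial $\sigma$ is $\sigma'$, and $\bar K$ is an algebraic closure of the field $K$.

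## II. Preliminaries

### A. Function-Correcting Codes

Throughout, $f:\mathbb F_2^k\to\mathbb F_2^l$ is linear and surjective, and $l,t\ge1$.

**Definition 1** [1]. An encoding $\mathbf u\mapsto(\mathbf u,p(\mathbf u))$ with $p:\mathbb F_2^k\to\mathbb F_2^r$ is an $(f,t)$-FCC of redundancy $r$ if
$$d_H(\mathbf u,\mathbf u')+d_H(p(\mathbf u),p(\mathbf u'))\ge2t+1\quad\text{whenever }f(\mathbf u)\ne f(\mathbf u').$$
It is *linear* if $p$ is linear, and *coset-wise* [2] if $p(\mathbf u)$ depends only on $f(\mathbf u)$. The least redundancy of an $(f,t)$-FCC is $r_f(k,t)$, and that of a linear one is $r_f^{\rm lin}(k,t)$.

It is shown in [1] that $r_f(k,t)\ge2t$. The *coset weight* of $y\in\mathbb F_2^l$ is
$$\|y\|_f=\min\{w_H(\mathbf u):f(\mathbf u)=y\}.$$
The graph $\mathcal G_f(t,k,0)$ of [1], [2] has vertex set $\mathbb F_2^k$. Two messages are adjacent if they have different function values and are at distance at most $2t$.

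### B. Binary Goppa Codes

Let $K=\mathbb F_Q$ with $Q=2^\nu$. Let $g\in K[X]$ be monic and irreducible of degree $R\ge2$, with root $\theta$, and put $V=K(\theta)$. Over $\mathbb F_2$, the space $V$ has dimension $N=R\nu$. The elements
$$v(x)=\frac1{\theta+x},\qquad x\in K,$$
are the parity-check columns of a binary Goppa code [5, Ch. 12]. For a tuple $\omega=(x_1,\dots,x_m)$ over $K$, define
$$s(\omega)=\sum_{i=1}^m v(x_i)=\frac{\sigma'(\theta)}{\sigma(\theta)},\qquad\text{where }\sigma=\prod_{i=1}^m(X+x_i).\tag{1}$$

The usual bound on the minimum distance comes from the following fact.

**Lemma 1.** If $\sigma\in K[X]$ has degree at most $2R$ and $\sigma'(\theta)=0$, then $\sigma$ is a square.

*Proof:* Every derivative in $K[X]$ is a square, so $g^2$ divides $\sigma'$. As $\deg\sigma'<2R$, we get $\sigma'=0$. Hence $\sigma\in K[X^2]$, and $\sigma$ is a square. ∎

### C. Auxiliary Results

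**Theorem 1** (Lang–Weil [14]). Let $\mathcal Z$ be a geometrically irreducible variety of dimension $e$ in affine $m$-space, defined over $\mathbb F_Q$ by at most $B$ equations and inequations of degree at most $B$. Then $|\mathcal Z(\mathbb F_Q)|=Q^e+O_{m,B}(Q^{e-1/2})$.

To verify irreducibility we use two standard facts from Galois theory. Let $\mathcal M$ be an affine space of monic polynomials of degree $m$ over $\bar K$. Suppose that its generic member is separable, with Galois group $\Gamma\le S_m$ over the function field $\bar K(\mathcal M)$.

- The variety of tuples $(\sigma,x_1,\dots,x_j)$, where $\sigma\in\mathcal M$ is squarefree and the $x_i$ are distinct roots of $\sigma$, is irreducible if and only if $\Gamma$ is $j$-transitive.
- The Galois group of a separable member of the family, with coefficients in an extension field of $\bar K$, embeds in $\Gamma$ as a permutation group.

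**Theorem 2** (Bonami; see [15, Ch. 9]). If $\Phi$ is a real polynomial of degree at most $j$ in independent uniform signs, then $\mathbb E[\Phi^4]\le9^j\,(\mathbb E[\Phi^2])^2$.

**Lemma 2.** For random variables taking finitely many values, the following hold.

(i) If $A,A'$ are independent and identically distributed given $B$, and $\Pr[A\ne A']\le\delta$, then $\Pr[A\ne F(B)]\le\delta$ for some function $F$.

(ii) If $Y$ is $\xi$-close to uniform on $\mathbb F_2^N$, with $\xi\le1/2$, then $H(Y)\ge N-\xi N-h(\xi)$.

*Proof:* For (i), let $F(B)$ be a most likely value of $A$ given $B$. Its conditional probability is at least the conditional probability that $A=A'$. For (ii), couple $Y$ with a uniform variable and apply Fano's inequality. ∎

## III. A Linear Function from Goppa Codes

In Sections III–V we fix
$$a=250,\qquad b=3a,\qquad R=5a,\qquad D=2000,$$
and take $\nu$, and hence $N=R\nu$, sufficiently large. Asymptotic notation in these sections refers to $\nu\to\infty$, and all implied constants are absolute.

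The columns of our function will be sums of $b$ Goppa columns. Since $2b>R$, sums of two of them are nearly uniform. Since $3b<2R$, sums of three are still constrained by Lemma 1. Alon [16] used the same principle, with BCH codes, to construct pseudorandom triangle-free graphs.

### A. Error Patterns with a Given Syndrome

For $y\in V$, let
$$\mathcal L_y=\{\sigma\in K[X]:\sigma'(\theta)=y\,\sigma(\theta)\},$$
and let $d(y)$ be the least degree of a nonzero element of $\mathcal L_y$. The structure described in the next lemma underlies Patterson's decoding algorithm [17].

**Lemma 3.** The space $\mathcal L_y$ contains polynomials of even degree and of odd degree. Let $\sigma_0$ and $\sigma_1$ be monic elements of least even and least odd degree.

(i) Exactly $R$ non-negative integers are not degrees of elements of $\mathcal L_y$, and $\deg\sigma_0+\deg\sigma_1=2R+1$. In particular, $d(y)\le R$.

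(ii) We have $\sigma_0\sigma_1'+\sigma_0'\sigma_1=g^2$, and $\sigma_0,\sigma_1$ have no common root in $\bar K$.

(iii) For every $x\in K$, we have $d(y+v(x))\ge d(y)-1$. For all but at most $R$ values of $x$, we have $d(y+v(x))=\min\{d(y)+1,R\}$.

*Proof:* (i) The $K$-linear map $\sigma\mapsto\sigma'(\theta)+y\sigma(\theta)$ is nonzero. Multiplying $\sigma$ by $X^2$ multiplies its value by $\theta^2$. As $K[\theta^2]=V$, the map is onto, so its kernel $\mathcal L_y$ has codimension $R$ and misses exactly $R$ degrees. The kernel is closed under multiplication by $X^2$. Counting the missing even and odd degrees therefore gives
$$\tfrac12\deg\sigma_0+\tfrac12(\deg\sigma_1-1)=R.$$

(ii) The polynomial $(\sigma_0\sigma_1)'$ is a monic square of degree $2R$ that vanishes at $\theta$, so it equals $g^2$. A common root of $\sigma_0,\sigma_1$ would thus be a root of $g$, and both polynomials would vanish at $\theta$. Their derivatives would then vanish at $\theta$ as well, so both would be divisible by $g^2$. This contradicts $d(y)\le R$.

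(iii) The product rule shows that, for every $y$,
$$\tau\in\mathcal L_{y+v(x)}\iff(X+x)\tau\in\mathcal L_y.$$
This gives the first claim. For the second, write $\{\sigma_0,\sigma_1\}=\{\sigma,\tilde\sigma\}$ with $\deg\sigma=d(y)$, and suppose that $\sigma(x)\ne0$. Put $\lambda=\tilde\sigma(x)/\sigma(x)$. The equivalence, applied to $y+v(x)$ and to $y$, shows that
$$(X+x)\sigma\qquad\text{and}\qquad\frac{\tilde\sigma+\lambda\sigma}{X+x}$$
lie in $\mathcal L_{y+v(x)}$. Their degrees are $d(y)+1$ and $2R-d(y)$, with sum $2R+1$. By (i), these are the least degrees of the two parities. ∎

If $d(y)<R$, then $y=\sigma'(\theta)/\sigma(\theta)$ for a monic $\sigma$ of degree less than $R$. Hence
$$|\{y\in V:d(y)<R\}|\le2Q^{R-1}.\tag{2}$$

Let $T_m(y)$ be the number of tuples $\omega\in K^m$ with distinct entries and $s(\omega)=y$. We estimate it by computing a Galois group, following the method used in [18] for prime polynomials.

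**Lemma 4.** If $m\le2R$ and $m+d(y)\ge2R+4$, then
$$T_m(y)=\big(1+O(Q^{-1/2})\big)Q^{m-R}.$$

*Proof:* Let $e=2R+1-d(y)$ be the larger of the degrees of $\sigma_0,\sigma_1$, so that $m\ge e+3$. For $j>e$, let $\mathcal M_j$ be the set of monic polynomials of degree $j$ in the $\bar K$-span of $\mathcal L_y$. By Lemma 3(i), it is an affine space of dimension $j-R$. Its space of directions contains $\sigma_0$ and $\sigma_1$.

*Separability.* If $x\in\bar K$ and $g(x)\ne0$, then by Lemma 3(ii) the conditions $\sigma(x)=\sigma'(x)=0$ have codimension two in $\mathcal M_j$. For each of the finitely many roots $x$ of $g$, the condition $\sigma(x)=0$ has codimension one. Thus the members with a multiple root lie in a proper subvariety, and the generic member of $\mathcal M_j$ is separable. Let $\Gamma$ be the Galois group of the generic member of $\mathcal M_m$.

*Double transitivity.* Let $x_1\ne x_2$ in $\bar K$. The two polynomials $(X+x_2)^2\sigma_i$ are directions of $\mathcal M_m$. Both vanish at $x_2$, and at least one does not vanish at $x_1$. By symmetry, the map $\sigma\mapsto(\sigma(x_1),\sigma(x_2))$ from $\mathcal M_m$ to $\bar K^2$ is onto. Hence
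$$\{(\sigma,x_1,x_2):\sigma\in\mathcal M_m,\ x_1\ne x_2,\ \sigma(x_1)=\sigma(x_2)=0\}$$
is a bundle of affine spaces over an irreducible base. It is irreducible, so $\Gamma$ is 2-transitive.

*A transposition.* Choose a squarefree $\tau\in\mathcal M_{m-2}$ and a point $x$ with $\tau(x)\ne0$. Put $\tau_0=(X+x)^2\tau\in\mathcal M_m$. Choose also a squarefree $\tau_1\in\mathcal M_m$ with $\tau_1(x)\ne0$. The polynomial
$$\tau_0+Z(\tau_0+\tau_1)$$
is separable over $\bar K(Z)$, because it is squarefree at $Z=1$. By Hensel's lemma, it factors over $\bar K[[Z]]$ into $m-2$ linear factors and a quadratic congruent to $(X+x)^2$ modulo $Z$. Its value at $x$ is $Z\tau_1(x)$, so the quadratic is Eisenstein in $X+x$. Its Galois group over $\bar K((Z))$ is therefore generated by a transposition.

A 2-transitive group containing a transposition is $S_m$. Consequently the variety of tuples of distinct $x_1,\dots,x_m$ with $\prod_i(X+x_i)\in\mathcal M_m$ is geometrically irreducible of dimension $m-R$. It is defined over $K$ by $R$ equations of degree at most $m$ and the inequations $x_i\ne x_j$. By (1), it has $T_m(y)$ points over $K$. Theorem 1 completes the proof. ∎

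Lemma 4 is least useful when $d(y)$ is small. We now show that the exceptional set
$$\mathcal E=\{y\in V:d(y)\le2a\}$$
is sparse in every large affine subspace.

**Lemma 5.** If $P$ is an $\mathbb F_2$-affine subspace of $V$ of dimension at least $D$, then $|\mathcal E\cap P|\le|P|/10$.

*Proof:* Let $A=\mathcal E\cap P$. For $y\in A$, choose a monic $\sigma_y\in\mathcal L_y$ of degree at most $2a$. Let $I_y$ be the set of its monic irreducible factors of odd multiplicity. Then $|I_y|\le2a$ and $y=\sum_{\pi\in I_y}\pi'(\theta)/\pi(\theta)$, so the sets $I_y$ are distinct.

Suppose that $y_1+y_2+y_3+y_4=0$ with all $y_i\in A$. The product of the four polynomials $\sigma_{y_i}$ has degree at most $8a\le2R$, and its derivative vanishes at $\theta$. By Lemma 1 it is a square, so every $\pi$ lies in an even number of the sets $I_{y_i}$.

Apply Theorem 2 to $\Phi=\sum_{y\in A}\prod_{\pi\in I_y}\varepsilon_\pi$, where the $\varepsilon_\pi$ are independent signs. It shows that $A$ has at most $9^{2a}|A|^2$ quadruples with sum zero. By the Cauchy–Schwarz inequality, it has at least $|A|^4/|P|$. Hence $|A|/|P|\le9^a2^{-D/2}<1/10$. ∎

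### B. The Function and Its Properties

By (2) and Lemma 4 with $m=2b$, the elements $v(x)$ span $V$ over $\mathbb F_2$. Choose $\mathcal Y\subset K$ of size $N$ such that $v(\mathcal Y)$ is a basis. We use this basis to identify $V$ with $\mathbb F_2^N$. Put
$$\mathcal X=K\setminus\mathcal Y,\qquad\Omega=\mathcal X^b,\qquad\xi=Q^{-1/3},\qquad\epsilon=N^{-5}.$$

**Definition 2.** Let $f_0:\mathbb F_2^\Omega\to V$ be the linear map with $f_0(\mathbf e_\omega)=s(\omega)$. For a positive multiple $n$ of $N^5$, let
$$f(\mathbf u_1,\dots,\mathbf u_n)=(f_0(\mathbf u_1),\dots,f_0(\mathbf u_n)),$$
$$k=|\Omega|\,n,\qquad l=Nn,\qquad t=2(1-\epsilon)n.$$

**Proposition 1.** For sufficiently large $\nu$, the following hold.

(P1) If $y\in V$ and $1\le w_H(y)\le a$, then $\|y\|_{f_0}\ge4$.

(P2) If $m\in\{2b-1,2b\}$ and $\omega$ is uniform on $\mathcal X^m$, then $s(\omega)$ is $\xi$-close to uniform on $V$. In particular, $f_0$ is surjective.

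(P3) Let $\Omega'\subseteq\Omega$ have density at least $0.8$. Allowing repetitions, every $y\in V$ is a sum of exactly four, and also of exactly five, elements of $s(\Omega')$. Every $y\notin\mathcal E$ is a sum of exactly three.

*Proof:* (P1) Otherwise some tuple of length at most $3b+a=2R$ has $s$-value zero and contains an element of $\mathcal Y$ exactly once. Its polynomial in (1) is not a square, which contradicts Lemma 1.

(P2) First let $\omega$ be uniform on $K^m$. By Lemma 4, every $y$ with $d(y)=R$ has probability at least $(1-O(Q^{-1/2}))/|V|$. By (2), the distance from uniform is $O(Q^{-1/2})$. Replacing $K$ by $\mathcal X$ adds at most $mN/Q$.

(P3) By (P2), the set $A=s(\Omega')+s(\Omega')$ has density at least $0.64-\xi>1/2$. Hence $A+A=V$. This proves the claim for four terms, and so also for five.

Now let $y\notin\mathcal E$. Then $3b+d(y)>11a$, so Lemma 4 gives
$$T_{3b}(y)=(1+o(1))Q^{3b-R}.$$
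Call $\omega\in K^b$ *regular* if its entries are distinct and $d(y+s(\omega))=R$. Since $d(y)+b>R$, applying Lemma 3(iii) one entry at a time shows that all but $O(Q^{b-1})$ tuples are regular.

Fix a regular $\omega$ and put $y'=y+s(\omega)$. By Lemma 4, $T_{2b}(y')=(1+o(1))Q^{2b-R}$. Among the tuples counted here, the number containing a given entry $x$ of $\omega$ is at most
$$2b\,T_{2b-1}(y'+v(x))=O(Q^{2b-1-R}).$$
Lemma 4 applies to this last term because $d(y'+v(x))\ge R-1$. Thus each regular $\omega$ is the first third of $(1+o(1))Q^{2b-R}$ of the tuples counted by $T_{3b}(y)$.

The set $\Omega'$ contains at least $(0.8-o(1))Q^b$ regular tuples. So a random tuple counted by $T_{3b}(y)$ has its first third in $\Omega'$ with probability at least $0.8-o(1)$. By symmetry, the same holds for the other two thirds. All three lie in $\Omega'$ with probability at least $0.4-o(1)>0$. ∎

## IV. A Nonlinear Coset-Wise Coding Scheme

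In this section, we round each block of the function value to a nearby word of a covering code. The rounded values are stored directly, and the remaining information is hashed. By (P1), two different values with the same rounding are at least four errors apart, which allows the hash to be shortened.

**Theorem 3.** For sufficiently large $\nu$, and all $f,t$ as in Definition 2, there is a coset-wise $(f,t)$-FCC of redundancy $(1-N^{-6})\,l$.

*Proof:* Let $\mu$ be the largest integer with $120(2^\mu-1)\le N$, and put $M=120\mu$. Then
$$2^M\ge(N/240)^{120}.\tag{3}$$
Let $\mathcal H\subseteq\mathbb F_2^N$ be the direct sum of $120$ Hamming codes of length $2^\mu-1$ and the full space on the remaining coordinates. It has codimension $M$, and its coset leaders have weight at most $120$. Hamming codes are spanned by their words of weight three, so $\mathcal H$ has a basis of words of weight at most three.

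Write $y\in V$ as a word of $\mathcal H$ plus a coset leader. Let $\gamma(y)\in\mathbb F_2^{N-M}$ be the coordinate vector of that word in the above basis, and let $\eta(y)\in\mathbb F_2^M$ be the syndrome of $y$. The map $\Theta(y)=(\gamma(y),\eta(y))$ is a bijection of $\mathbb F_2^N$.

If $y\ne y'$ and $j=d_H(\gamma(y),\gamma(y'))$, then
$$\|y+y'\|_{f_0}+j\ge4+j/4.\tag{4}$$
Indeed, for $j\le3$ we have $w_H(y+y')\le3j+240\le a$, and (P1) applies. For $j\ge4$, the left side is at least $1+j\ge4+j/4$.

Let $\rho=(M-\epsilon)n$, and let $\mathbf A$ be a uniformly random binary $\rho\times Nn$ matrix. For $f(\mathbf u)=(y_1,\dots,y_n)$, define
$$p(\mathbf u)=\big(\gamma(y_1),\dots,\gamma(y_n),\ \mathbf A\,(\Theta(y_1),\dots,\Theta(y_n))^{T}\big).$$
The redundancy is $(N-M)n+\rho=(1-N^{-6})l$.

For $\Delta=(\Delta_1,\dots,\Delta_n)\in(\mathbb F_2^N)^n$, let $j_i$ be the weight of the first $N-M$ coordinates of $\Delta_i$, and put
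$$w(\Delta)=\sum_{i:\Delta_i\ne0}(4+j_i/4).$$
Consider two messages with different function values $(y_i)$ and $(y_i')$, and put $\Delta_i=\Theta(y_i)+\Theta(y_i')$. Then $\Delta\ne0$. By (4), the two codewords are at distance at least $w(\Delta)+w_H(\mathbf A\Delta)$. It suffices to find $\mathbf A$ for which this quantity exceeds $2t$ for every $\Delta\ne0$.

For $\Delta\ne0$, the vector $\mathbf A\Delta$ is uniform. For $0<\zeta<1$, Markov's inequality gives
$$\Pr\big[w(\Delta)+w_H(\mathbf A\Delta)\le2t\big]\le\zeta^{w(\Delta)-2t}\Big(\frac{1+\zeta}2\Big)^{\rho}.$$
Moreover,
$$\sum_\Delta\zeta^{w(\Delta)}\le\big(1+\zeta^42^M(1+\zeta^{1/4})^N\big)^n.$$
Since $2t=4n-4\epsilon n$, the probability that some $\Delta\ne0$ fails is at most
$$(2\zeta^4)^{\epsilon n}\,(1+\zeta)^\rho\,\big(\zeta^{-4}2^{-M}+(1+\zeta^{1/4})^N\big)^n.\tag{5}$$

Take $\zeta=N^{-28}$. By (3), $\zeta^{-4}2^{-M}=O(N^{-8})$. Also $(1+\zeta^{1/4})^N=1+O(N^{-6})$ and $(1+\zeta)^\rho\le\exp(N^{-27}n)$. The natural logarithm of (5) is therefore at most
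$$n\big(N^{-5}\ln(2N^{-112})+O(N^{-6})\big),$$
which is negative for large $N$. ∎

## V. A Lower Bound on the Redundancy of Linear FCCs

The parity map of a linear $(f,t)$-FCC satisfies
$$p(\mathbf u)=0\ \text{ and }\ w_H(\mathbf u)\le2t\quad\Longrightarrow\quad f(\mathbf u)=0.\tag{6}$$
This condition is necessary even when the parity bits suffer no errors. It is the only condition we use.

**Theorem 4.** For sufficiently large $\nu$, and all $f,t$ as in Definition 2, every linear map $p:\mathbb F_2^k\to\mathbb F_2^r$ satisfying (6) has $r>l-D$.

For the rest of this section, suppose that $p$ is linear, satisfies (6), and has $r\le l-D$. Message coordinates are indexed by pairs $(i,\omega)\in[n]\times\Omega$. Put $n'=(1-\epsilon)n$, so that $t=2n'$.

### A. Short Vectors in the Kernel

**Definition 3.** A *switch* in block $i$ is a vector
$$\mathbf e_{i,\omega_1}+\mathbf e_{i,\omega_2}+\mathbf e_{i,\omega_3}+\mathbf e_{i,\omega_4}\quad\text{with}\quad s(\omega_1)+s(\omega_2)=s(\omega_3)+s(\omega_4).$$
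For a *random switch*, $(\omega_1,\omega_2)$ is uniform on $\Omega^2$, and $(\omega_3,\omega_4)$ is then uniform among the pairs with the same sum.

A switch lies in $\ker(f)$ and has weight at most four. A coset-wise linear code would map every switch to zero. The next lemma shows that $p$ maps most switches into a small subspace.

**Lemma 6.** There is a subspace $W\subseteq\mathbb F_2^r$, spanned by images of switches under $p$, such that
$$\dim W+\sum_{i=1}^{n'}\delta_i\le4N^{-4}n.$$
Here $\delta_i$ is the probability that the image of a random switch in block $i$ lies outside $W$.

*Proof:* Choose independent random switches $\mathbf z_i$ in the blocks $i\in[n']$, with indices $\omega_{i1},\dots,\omega_{i4}$. Put
$$\mathbf U=\sum_{i=1}^{n'}(\mathbf e_{i,\omega_{i1}}+\mathbf e_{i,\omega_{i2}}).$$
This vector has weight at most $t$. By (6), $p(\mathbf U)$ determines $f(\mathbf U)$. Using (P2) and Lemma 2(ii), we obtain
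$$\begin{aligned}H(p(\mathbf U)\mid f(\mathbf U))&=H(p(\mathbf U))-H(f(\mathbf U))\\&\le Nn-n'\big(N-\xi N-h(\xi)\big)\le2N^{-4}n.\end{aligned}\tag{7}$$
The last step holds because $\epsilon N=N^{-4}$ and $\xi$ is exponentially small in $N$.

Let $W$ be the span of $p(\mathbf z_1),\dots,p(\mathbf z_{n'})$. Form $\mathbf U'$ by adding each $\mathbf z_i$ to $\mathbf U$ independently with probability $1/2$. Both pairs in a random switch are uniform on $\Omega^2$, so $\mathbf U'$ has the same distribution as $\mathbf U$. Given all the $\omega_{ij}$, the value $f(\mathbf U')$ is fixed and $p(\mathbf U')$ is uniform on a coset of $W$. Thus (7) implies
$$\mathbb E[\dim W]\le2N^{-4}n.$$

Let $\tilde{\mathbf z}_i$ be an independent copy of $\mathbf z_i$, and let $W_{i-1}$ be the span of $p(\mathbf z_1),\dots,p(\mathbf z_{i-1})$. Then
$$\mathbb E[\delta_i]=\Pr[p(\tilde{\mathbf z}_i)\notin W]\le\Pr[p(\tilde{\mathbf z}_i)\notin W_{i-1}]=\Pr[p(\mathbf z_i)\notin W_{i-1}].$$
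The terms on the right sum to $\mathbb E[\dim W]$. Hence some outcome of $W$ satisfies the lemma. ∎

Fix such a $W$, and put $G=\mathbb F_2^r/W$. Let $\phi_i(\omega)$ be the image of $p(\mathbf e_{i,\omega})$ in $G$. Put $\delta=1/(200N)$. Call block $i$ *good* if $i\le n'$ and $\delta_i\le\delta$, and *bad* otherwise. By Lemma 6, the number of bad blocks is at most
$$\epsilon n+4N^{-4}n/\delta\le801N^{-3}n.\tag{8}$$

### B. A Linearity Test

We now show that on a good block, $\phi_i(\omega)$ is an affine function of $s(\omega)$ for most $\omega$. The argument is a self-correction argument in the spirit of [19] and of its extension to sparse codes in [20].

**Lemma 7.** For every good block $i$, there are a linear map $L_i:V\to G$, an element $\lambda_i\in G$, and a set $\Omega_i\subseteq\Omega$ of density at least $0.8$, such that
$$\phi_i(\omega)=L_i(s(\omega))+\lambda_i\qquad\text{for all }\omega\in\Omega_i.$$

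*Proof:* We omit the index $i$. By Lemma 2(i), there is a function $F:V\to G$ such that, for independent uniform $\omega,\omega'\in\Omega$,
$$\Pr\big[\phi(\omega)+\phi(\omega')\ne F(s(\omega)+s(\omega'))\big]\le\delta.\tag{9}$$

Choose $\psi,\psi'\in\mathcal X^{b-1}$ and $x,x',x''\in\mathcal X$ independently and uniformly. Put $Y=s(\psi)+s(\psi')+v(x'')$. Apply (9) to the pairs $((\psi,x),(\psi',x''))$ and $((\psi,x'),(\psi',x''))$. Except with probability at most $2\delta$,
$$F(Y+v(x))+F(Y+v(x'))=\phi(\psi,x)+\phi(\psi,x').\tag{10}$$
The same statement holds with $\psi'$ in place of $\psi$ on the right. The two right sides are independent and identically distributed given $(x,x')$, and they differ with probability at most $4\delta$. By Lemma 2(i), there is a function $\partial(x,x')$ that equals the right side of (10) except with probability at most $4\delta$. It therefore equals the left side except with probability at most $6\delta$.

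The variable $Y$ is independent of $(x,x')$. By (P2) it is $\xi$-close to uniform, and $\xi\le\delta$. So for uniform $y\in V$,
$$\Pr\big[F(y)+F(y+v(x)+v(x'))\ne\partial(x,x')\big]\le7\delta.$$
For at least three quarters of the pairs $(x,x')$, the failure probability over $y$ alone is at most $28\delta$.

The vectors $v(x)+v(x')$ given by these pairs span $V$. Otherwise, a nontrivial character $\chi:V\to\{\pm1\}$ would equal $1$ on all of them, and then
$$\big(\mathbb E\,\chi(v(x))\big)^2=\mathbb E\,\chi(v(x)+v(x'))\ge1/2.$$
The mean of $\chi$ on a sum of $2b$ independent terms $v(x)$ would be at least $2^{-b}$. By (P2) this mean is at most $2\xi$, a contradiction for large $\nu$.

Choose a basis of $V$ among these vectors, and let $L$ be the linear map taking each basis vector to its value $\partial(x,x')$. Every $z\in V$ is a sum of at most $N$ basis vectors. Adding them one at a time gives
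$$\Pr_y\big[F(y)+F(y+z)\ne L(z)\big]\le28N\delta=0.14.$$
Average over $z$ and fix a suitable $y$. It follows that $F+L$ is constant on a subset of $V$ of density at least $0.86$.

By (9) and (P2), the quantity
$$\phi(\omega)+L(s(\omega))+\phi(\omega')+L(s(\omega'))$$
equals that constant with probability at least $0.86-\delta-\xi\ge0.8$. Fixing a suitable $\omega'$ proves the lemma. ∎

### C. A Plotkin-Type Argument

Let $I$ be the set of good blocks. For a bad block $i$, choose $N$ indices $\omega$ whose values $s(\omega)$ form a basis of $V$. Let $L_i:V\to G$ be the linear map with $L_i(s(\omega))=\phi_i(\omega)$ for these indices. Define
$$\Lambda:V^n\to G,\qquad\Lambda(\mathbf y)=\sum_{i=1}^nL_i(y_i).$$
For $\mathbf y\in V^n$ and $J\subseteq I$, put
$$C(\mathbf y,J)=4\,|\{i\notin J:y_i\ne0\}|+3|J|+2\,|\{i\in J:y_i\in\mathcal E\}|.$$
Finally, let $\beta=250N^{-2}$. Note that $\beta n$ is an integer.

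**Lemma 8.** If $\mathbf y\ne0$, $J\subseteq I$ and $\Lambda(\mathbf y)=\sum_{i\in J}\lambda_i$, then $C(\mathbf y,J)>4(1-\beta)n$.

*Proof:* We construct a message with function value $\mathbf y$, block by block.

- For $i\in J$, use (P3) to write $y_i$ as a sum of three elements of $s(\Omega_i)$ if $y_i\notin\mathcal E$, and of five otherwise. The number of terms is odd, so the corresponding unit vectors contribute $L_i(y_i)+\lambda_i$ in $G$.
- For $i\in I\setminus J$, use no terms if $y_i=0$, and four elements of $s(\Omega_i)$ otherwise. The contribution is $L_i(y_i)$.
- For a bad block $i$, use at most $N$ elements of the chosen basis. The contribution is $L_i(y_i)$.

The contributions sum to zero in $G$, so the parity of this message lies in $W$. Adding at most $\dim W$ switches gives a message $\mathbf u$ with $p(\mathbf u)=0$ and $f(\mathbf u)=\mathbf y\ne0$. By (6), (8) and Lemma 6,
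$$4(1-\epsilon)n<w_H(\mathbf u)\le C(\mathbf y,J)+801N^{-2}n+16N^{-4}n.$$
The claim follows. ∎

*Proof of Theorem 4:* Let $\mathcal C=\ker\Lambda$. Then $\dim\mathcal C\ge l-r\ge D$.

First apply Lemma 8 with $J=\emptyset$. Every nonzero word of $\mathcal C$ has fewer than $\beta n$ zero blocks. Hence the projection of $\mathcal C$ onto any $\beta n$ blocks is injective, and for large $N$,
$$\dim\mathcal C\le N\beta n\le n/20.\tag{11}$$

Call a block *thin* if the projection of $\mathcal C$ onto it has dimension less than $D$. A uniformly random nonzero word of $\mathcal C$ vanishes on a given thin block with probability at least $2^{1-D}-2^{-\dim\mathcal C}\ge2^{-D}$. Averaging the number of zero blocks gives, for large $N$,
$$\#\{\text{thin blocks}\}\le2^D\beta n\le n/20.\tag{12}$$

Next we find a large set $J$ to which Lemma 8 applies. The image of $\Lambda$ has dimension $l-\dim\mathcal C$, and $\dim G\le l$. By (11), the quotient $G/\operatorname{Im}\Lambda$ has dimension at most $n/20$. In this quotient, $\sum_{i\in I}\lambda_i$ therefore equals $\sum_{i\in J'}\lambda_i$ for some $J'\subseteq I$ with $|J'|\le n/20$. Put $J=I\setminus J'$. Then $\sum_{i\in J}\lambda_i\in\operatorname{Im}\Lambda$, and by (8), $n-|J|\le n/10$.

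Choose $\mathbf y$ uniformly among the solutions of $\Lambda(\mathbf y)=\sum_{i\in J}\lambda_i$. These form a coset of $\mathcal C$. If block $i$ is not thin, then $y_i$ is uniform on an affine subspace of dimension at least $D$. By Lemma 5, it lies in $\mathcal E$ with probability at most $1/10$. Together with (12), this gives
$$\mathbb E[C(\mathbf y,J)]\le3n+\frac n{10}+2\Big(\frac n{20}+\frac n{10}\Big)=3.4\,n.$$
On the other hand, $\Pr[\mathbf y=0]\le2^{-D}$, so Lemma 8 gives
$$\mathbb E[C(\mathbf y,J)]\ge4(1-2^{-D})(1-\beta)n>3.4\,n.$$
This contradiction proves the theorem. ∎

## VI. Comparison of Linear and Nonlinear FCCs

### A. The Separation and Its Consequences

**Theorem 5.** There are an absolute constant $c>0$ and a sequence of surjective linear functions $f:\mathbb F_2^k\to\mathbb F_2^l$ with error parameters $t$, such that $k\to\infty$, the ratios $l/k$ and $t/k$ are positive constants, and
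$$r_f(k,t)\le(1-c)\,l,\qquad r_f^{\rm lin}(k,t)>l-2000.$$

*Proof:* None of the conditions on $\nu$ in Sections III–V involves $n$. Fix one admissible $\nu$, put $c=N^{-6}$, and let $n$ run through the multiples of $N^5$ in Theorems 3 and 4. ∎

**Remark 1.** Write $\kappa=l/k$. Along this sequence, nonlinear FCCs achieve rate $1/(1+(1-c)\kappa)$, while linear FCCs have rate at most $1/(1+\kappa)+o(1)$. The constant $c$ is extremely small, since (12) alone requires $N>2^{1000}$. We have not tried to optimise it.

The lower bound in [2, Sec. III] is expressed through the independence number of $\mathcal G_f(t,k,0)$. For linear $f$ this graph is translation invariant, but its large independent sets can be exponentially larger than its independent subspaces.

**Corollary 1.** For the functions constructed in Theorem 5, the graph $\mathcal G_f(t,k,0)$ has an independent set of size at least $2^{k-l+cl}$. Every independent set that is a subspace has size less than $2^{k-l+2000}$.

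*Proof:* Each fibre of the parity map in Theorem 3 is independent, and we take a largest one. An independent subspace is the kernel of a surjective linear map satisfying (6), so Theorem 4 bounds its codimension. ∎

In the function update problem of Prakash and Médard [12], a receiver holds $f(\mathbf u')$ for an old message $\mathbf u'$. The source knows only the new message $\mathbf u$, with $d_H(\mathbf u,\mathbf u')\le t$, and sends $p(\mathbf u)$ so that the receiver can compute $f(\mathbf u)$. Linear encoders are optimal over sufficiently large fields [12], and they were studied over small fields in [13].

**Corollary 2.** For the binary functions constructed in Theorem 5, the function update problem can be solved with $(1-c)l$ bits, while every linear encoder needs more than $l-2000$ bits.

*Proof:* Any two candidates for $f(\mathbf u)$ have preimages at distance at most $2t$. The coset-wise code of Theorem 3 therefore assigns them different parities.

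Conversely, let $p$ be a valid linear encoder, and let $p(\mathbf u)=0$ with $w_H(\mathbf u)\le2t$. Some old message is within distance $t$ of both $\mathbf u$ and $0$. The receiver cannot distinguish these two updates, so $f(\mathbf u)=0$. Thus (6) holds, and Theorem 4 applies. ∎

### B. The Loss Is at Most a Factor of Two

We now bound the advantage of nonlinear codes for an arbitrary binary linear function. The proof compares a sphere-packing bound with a Gilbert–Varshamov argument.

**Theorem 6.** Let $f$ be any nonzero binary linear function, let $t\ge1$, and put $r=r_f(k,t)$. There is an $(f,t)$-FCC that is both linear and coset-wise, with redundancy $2r+O(\sqrt{r\log r})$. The implied constant is absolute.

*Proof:* Let $B_j$ be the number of values $y$ with $\|y\|_f\le j$. Then $B_{i+j}\le B_iB_j$.

Fix $0\le j\le t$, and choose a minimum-weight preimage of each $y$ with $\|y\|_f\le t-j$. In an optimal FCC, the parities of these messages are at pairwise distance greater than $2j$. Hence
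$$B_{t-j}\binom rj\le2^r.\tag{13}$$
For $0\le j<2t$, Vandermonde's identity and log-concavity give
$$\binom{2r}j\le(j+1)\binom r{\lfloor j/2\rfloor}\binom r{\lceil j/2\rceil}.$$
Combining this with $B_{2t-j}\le B_{t-\lfloor j/2\rfloor}B_{t-\lceil j/2\rceil}$ and (13), we get
$$B_{2t-j}\binom{2r}j2^{-2r}\le j+1.\tag{14}$$

Now let $p(\mathbf u)=\mathbf Af(\mathbf u)$, where $\mathbf A$ is a uniformly random binary matrix with $m=2r+e$ rows. The expected number of $y\ne0$ with $\|y\|_f+w_H(\mathbf Ay)\le2t$ is at most
$$\sum_{j=0}^{2t-1}B_{2t-j}\binom mj2^{-m}.$$
Since $j<2t\le r$, increasing $m$ from $2r+i-1$ to $2r+i$, for $1\le i\le e$, multiplies $\binom mj2^{-m}$ by
$$\frac{2r+i}{2(2r+i-j)}\le1-\frac{i}{2r+2e}.$$
By (14), the expectation is at most $r^2\exp(-e^2/(4r+4e))$. This is less than one for some $e=O(\sqrt{r\log r})$. ∎

**Example 1.** Let $t=1$, and let the columns of $f$ be all the vectors $(x,0)$ and $(0,x)$ with $x\in\mathbb F_2^m\setminus\{0\}$. Then $k=2^{m+1}-2$ and $l=2m$. Every value has coset weight at most two, so a coset-wise FCC must give different parities to all $2^{2m}$ values. Its redundancy is at least $2m$. A shortened Hamming code protects the whole message with redundancy $m+2$. Thus the factor two in Theorem 6 cannot be improved for coset-wise codes, whether or not they are linear.

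## VII. Discussion

We showed that linearity of a binary function does not make linear FCCs asymptotically optimal for it. Consider the limit superior of $r_f^{\rm lin}(k,t)/r_f(k,t)$ over binary linear functions and error parameters, as $r_f(k,t)\to\infty$. By Theorems 5 and 6, it is strictly greater than one and at most two. Its value remains open.

The separation has three further limitations. The number of errors grows, and we do not know whether a constant-factor gap exists for a fixed $t\ge2$. The construction is binary, because it uses codes whose minimum distance is nearly twice their typical coset weight, and larger fields seem to need a different source of such codes. Finally, the lower bound relies on the many vectors of weight four in $\ker(f)$, so it says nothing about linear versus nonlinear classical error-correcting codes.
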